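\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Jn}{J_{\mathrm{noise}}}
\newcommand{\Ra}{R_{\mathrm{ave}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\av}[1]{\langle #1\rangle_T}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{On noise-dependent activation in randomized consensus algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When nodes are activated independently of each other, of the past and of the noise, the mean square error of randomized consensus is governed by the average effective resistance of the graph. We let the activation depend on the past noise, and hence on the state, so that the conditional probability of each link changes by a fraction at most $\delta\le1/2$. For connected graphs of bounded degree with $N$ nodes and i.i.d.\ noise with finite sixth moment, we derive spectral upper and lower bounds on the error. They show that the resistance law persists if $\delta=O(N^{-1/2})$. For fixed $\delta>0$, we construct on every such graph a distributed activation rule with error $O(\log^2N)$, under which the update matrices keep exactly their i.i.d.\ distribution. On a path, where independent activation gives order $N$, no causal rule improves on $\log^2N$, and another rule with the same distribution gives order $N^2$. On grids with equal sides, in any dimension, both bounds are attained up to constants for all $\delta$.
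\end{abstract}

\section{Introduction}

Additive noise keeps a consensus system away from agreement, by an amount that depends on the network. For fixed symmetric interactions, the steady-state error is a function of the spectrum \cite{xiao} and is comparable to the average effective resistance $\Ra$ \cite{lovisari}. It grows like $N$ in one dimension and like $\log N$ in two. These orders cannot be improved by static local linear feedback with relative measurements and bounded effort \cite{bamieh}, nor by adding one state per node to a fixed linear controller \cite{tegling}. Vizuete, Frasca and Panteley \cite{vfp} found the same law for Randomly Induced Discretized Laplacians (RIDL). In this model of Open Multi-Agent Systems, each node is active with probability $p$ at each step and only active neighbors interact. They left open the case of statistical dependence in the generation of the update matrices.

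One kind of dependence is correlation in time, as in the Markov switching networks of \cite{cen}, where the switching is still external to the system. Another kind arises when agents join or leave in response to their states. The matrices are then correlated with the noise, and the expectations in the analysis of \cite{vfp} no longer factorize. State-dependent choices are known to speed up noiseless gossip \cite{greedy}. To our knowledge, their effect on the growth of the steady-state error with $N$ has not been determined.

We study this effect for graphs of bounded degree and i.i.d.\ noise with finite sixth moment. Our first results are a lower bound on the noise index for every causal choice of symmetric link weights, and two-sided bounds when the past changes the probability of each link by a fraction at most $\delta\le1/2$. It follows that the index has the order of $\Ra$ if $\delta=O(N^{-1/2})$.

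Next, we show that beyond this threshold the distribution of the matrices does not determine even the order of the index. We couple an exactly i.i.d.\ RIDL sequence with the noise so as to produce any small prescribed flow along the edges. Our main result uses this flow to obtain an index $O(\log^2N)$ on every connected graph of bounded degree, for any fixed $\delta>0$. The averaging step is unchanged, and the activation rule uses relative measurements that travel one edge per step. On the path this order is optimal among all causal rules, while a different flow raises the index to order $N^2$. For grids with equal sides we determine the orders of the smallest and the largest index for all $N$ and $\delta$.

The closest construction to ours comes from load balancing. Bansal and Feldheim \cite{bf} obtain a polylogarithmic gap in graphical two-choice allocation by superposing flows that balance a hierarchy of vertex sets, and Okechukwu \cite{oke} does so on the cycle with tent-shaped flows. We borrow this design. In those works the flow is chosen directly. Here each update can only move neighboring states toward each other, so the flow has to be extracted from the noise. Moreover, dividing the available flow equally among the levels of the hierarchy would only give an index $O(\log^3N)$.

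Section II contains the model and the general bounds. Section III constructs the couplings and proves the main result. Section IV treats paths and grids, and Section V lists some open questions.

\section{Noise in consensus with dependent activation}

Let $\bar G$ be a connected undirected graph with $N\ge2$ nodes and degrees at most $d$. We orient its edges arbitrarily and denote by $B$ its incidence matrix, with columns $B_e$. The Laplacian $\bar L=BB^T$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2d$ and pseudoinverse $\bar L^+$, and $\Ra=\tr(\bar L^+)/N$. We consider
\begin{equation}\label{eq:dyn}
x(t+1)=P(t)x(t)+n(t),\qquad x(0)=0,
\end{equation}
where
$$
P(t)=I_N-\epsilon L(t),\qquad L(t)=\sum_e\omega_e(t)B_eB_e^T,
$$
with random weights $\omega_e(t)\in[0,1]$ and $0<k:=\epsilon d<1$. RIDL matrices correspond to $\omega_{\{i,j\}}(t)=\gamma_i(t)\gamma_j(t)$, where the $\gamma_i(t)$ are Bernoulli variables of mean $p\in(0,1)$, independent over $i$ and $t$.

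\begin{assumption}
The variables $n_i(t)$ are i.i.d., with zero mean, variance $\sigma^2>0$ and finite sixth moment. The weights are causal: $n(t)$ is independent of the family formed by $n(s)$, $s<t$, and $\omega(s)$, $s\le t$.
\end{assumption}

A \emph{scheme} is a joint law of weights and noise that satisfies Assumption 1. With $\Omega=I_N-N^{-1}\mathds{1}\mathds{1}^T$, its noise index is
$$
\Jn:=\limsup_{T\to\infty}\av{\|\Omega x\|^2},\qquad
\av{f}:=\frac1{NT}\sum_{t=0}^{T-1}\E[f(t)].
$$
This is the index of \cite{vfp} whenever $\E\|\Omega x(t)\|^2$ converges.

Let $\mathcal F_t$ be generated by $n(s)$ and $\omega(s)$ for $s<t$. For $0\le\delta\le1/2$, a scheme is \emph{$\delta$-dependent} if
\begin{equation}\label{eq:delta}
\big|\E[\omega_e(t)\mid\mathcal F_t]-p^2\big|\le\delta p^2\quad\text{for all }e,t.
\end{equation}
RIDL matrices that are independent of the noise have $\delta=0$.

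Throughout, $c$ and $C$ denote positive constants that depend only on $p$, $\epsilon$, $d$ and $\E[n_i(t)^6]/\sigma^6$, and $\asymp$ denotes equality up to such constants. In the proofs and constructions we rescale so that $\sigma=1$.

\begin{lemma}[Balance relations]\label{lem:balance}
For every scheme and every symmetric $A\succeq0$ with $A\mathds 1=0$,
\begin{gather}
\av{x^TLx}\le\frac{1}{2\epsilon(1-k)},\label{eq:energy}\\
2\epsilon\av{x^TALx}\le\frac{\tr A}{N}+\epsilon^2\av{x^TLALx}.\label{eq:up}
\end{gather}
If $\Jn<\infty$, then also
\begin{equation}\label{eq:low}
\frac{\tr A}{N}\le2\epsilon\limsup_{T\to\infty}\av{x^TALx}.
\end{equation}
\end{lemma}

\begin{proof}
By causality, $n(t)$ is independent of $P(t)x(t)$. Summing the increments of $\E[x^TAx]$ gives
$$
\frac{\E[x(T)^TAx(T)]}{NT}=\frac{\tr A}{N}-2\epsilon\av{x^TALx}+\epsilon^2\av{x^TLALx}.
$$
The left side is nonnegative, which proves \eqref{eq:up}. Taking $A=\Omega$ and using $\epsilon L^2\preceq2kL$ gives \eqref{eq:energy}. If $\Jn<\infty$, then $\E\|\Omega x(T)\|^2$ is bounded along a subsequence. There the left side tends to zero, and dropping the last term gives \eqref{eq:low}.
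\end{proof}

\begin{theorem}[Limit for all schemes]\label{thm:all}
Every scheme satisfies
$$
\Jn\ge\frac{(1-k)\sigma^2}{2\epsilon}\left(\frac1N\sum_{i=2}^N\frac1{\sqrt{\lambda_i}}\right)^2 .
$$
\end{theorem}

\begin{proof}
Assume $\Jn<\infty$ and take $A=(\bar L^+)^{1/2}$. Since $ALA\preceq A\bar LA=\Omega$, the Cauchy--Schwarz inequality gives
$$
\av{x^TALx}^2\le\av{\|\Omega x\|^2}\,\av{x^TLx}.
$$
The claim follows from \eqref{eq:low} and \eqref{eq:energy}.
\end{proof}

Theorem~\ref{thm:all} covers centralized and greedy selection of the links. It also covers the nonlinear updates $x_i+\epsilon\sum_{j\sim i}\phi(x_j-x_i)$ with $\phi$ odd and $0\le\phi(s)/s\le1$.

\subsection{Upper and lower bounds}

To account for $\delta$, we define $R_\delta$ as the unique positive solution of $\Phi(r)=1$, where
$$
\Phi(r):=\frac1N\sum_{i=2}^N\frac1{r\lambda_i+\delta\sqrt{r\lambda_i}}.
$$
Note that $R_\delta\le R_0=\Ra$. For $K\ge1$ we have $\Phi(K^2r)\le\Phi(r)/K$. Since $\Phi$ is decreasing,
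\begin{equation}\label{eq:phi}
\begin{aligned}
\Phi(r)\le K\ &\Longrightarrow\ R_\delta\le K^2r,\\
\Phi(r)\ge1/K\ &\Longrightarrow\ R_\delta\ge r/K^2.
\end{aligned}
\end{equation}

\begin{theorem}[Bounds under $\delta$-dependence]\label{thm:bounds}
Every $\delta$-dependent scheme satisfies
\begin{equation}\label{eq:bounds}
c\,\sigma^2R_\delta\le\Jn\le C\sigma^2\left(\Ra+\frac{\delta^2}{\lambda_2}\right).
\end{equation}
For $\delta=0$, we have more precisely
\begin{equation}\label{eq:zero}
0\le\Jn-\frac{\sigma^2\Ra}{2\epsilon p^2}\le\frac{\sigma^2}{4p^2(1-k)}.
\end{equation}
\end{theorem}

\begin{proof}
The state $x(t)$ is $\mathcal F_t$-measurable, and $\E[L(t)\mid\mathcal F_t]\succeq p^2\bar L/2$. Hence \eqref{eq:energy} gives
\begin{equation}\label{eq:energy2}
\av{x^T\bar Lx}\le C.
\end{equation}
By \eqref{eq:delta}, Cauchy--Schwarz and \eqref{eq:energy2},
\begin{align}
\big|\av{x^TA(L-p^2\bar L)x}\big|
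&\le\delta p^2\sum_e\av{|B_e^TAx|\,|B_e^Tx|}\nonumber\\
&\le C\delta\av{x^TA\bar LAx}^{1/2}.\label{eq:error}
\end{align}

For the upper bound, take $A=\bar L^+$ and put $X=\av{\|\Omega x\|^2}$. From $0\preceq L\preceq\bar L$ we get $L\bar L^+L\preceq L$. Thus \eqref{eq:up}, \eqref{eq:energy} and \eqref{eq:error} yield
$$
X\le\frac{\Ra}{2\epsilon p^2}+\frac1{4p^2(1-k)}+C\delta\sqrt{X/\lambda_2}.
$$
Since $\Ra\ge1/(4d)$, this proves the upper bounds in \eqref{eq:bounds} and \eqref{eq:zero}. The same $A$ in \eqref{eq:low} gives the lower bound in \eqref{eq:zero}.

For the lower bound in \eqref{eq:bounds}, write $J=\Jn$. We have just seen that $J$ is finite, and $J\ge1/2$ because $\E\|\Omega x(t)\|^2\ge N-1$ for $t\ge1$. Take $A=(J\bar L+\delta\sqrt J\,\bar L^{1/2})^+$. Then
$$
\tr A=N\Phi(J),\qquad A\bar L\preceq\Omega/J,\qquad\delta^2A\bar LA\preceq\Omega/J.
$$
Now \eqref{eq:low} and \eqref{eq:error} give $\Phi(J)\le C$, and \eqref{eq:phi} gives $R_\delta\le CJ$.
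\end{proof}

\begin{remark}[Tolerated dependence]\label{rem:threshold}
For $i\ge2$ we have $\lambda_i\Ra\ge1/N$, so that $\Phi(\Ra)\ge1/(1+\delta\sqrt N)$. Therefore
$$
\frac{c\,\sigma^2\Ra}{1+\delta^2N}\le\Jn\le C\sigma^2(1+\delta^2N)\Ra,
$$
and the resistance law of \cite{vfp} holds whenever $\delta=O(N^{-1/2})$. By Theorem~\ref{thm:grid} below, it can fail on the path in both directions as soon as $\delta^2N\to\infty$.
\end{remark}

\section{RIDL matrices coupled with the noise}

A \emph{RIDL coupling} is a scheme with $\omega_{\{i,j\}}=\gamma_i\gamma_j$ in which the $\gamma_i(t)$ are Bernoulli variables of mean $p$, independent over $i$ and $t$. Taken alone, its matrices are exactly those of \cite{vfp}.

A coupling is \emph{local} if each $\gamma_i(t)$ is a function of shared random variables independent of the noise, and of the differences $B_e^Tn(s)$ with $\mathrm{dist}(i,e)\le t-1-s$. The distance is taken in $\bar G$, to the nearer endpoint of $e$. The endpoints can compute
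$$
B_e^Tn(s)=B_e^Tx(s+1)-B_e^TP(s)x(s)
$$
at time $s+1$, from relative measurements and their last updates. A local coupling can thus be run by agents that know $\bar G$, share a random seed and forward data by one edge per step. Measuring and forwarding take place whether or not the agents are active.

\subsection{Extracting a flow from the noise}

We call $u(t)=(u_e(t))_e$ an \emph{admissible flow} if $u(0)=0$, $|u_e(t)|\le1$, and $u(t)$ is a function of the noise up to time $t-2$. We set $n(t)=0$ for $t<0$ and $\sgn(0)=0$.

Partition the edges into $2d$ possibly empty matchings, by greedy coloring. Let $\pi_1=p$, $\pi_0=1-p$, $\eta=\delta p^2(1-p)^2$ and $s_e(t)=\sgn(B_e^Tn(t-1))$. At time $t$, pick one of the matchings uniformly at random. Independently for each of its edges $e=\{i,j\}$, draw $(\gamma_i(t),\gamma_j(t))=(a,b)\in\{0,1\}^2$ with probability
\begin{equation}\label{eq:rule}
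\pi_a\pi_b+(-1)^{a+b}\,\eta\,u_e(t)s_e(t).
\end{equation}
These four numbers are nonnegative and sum to one. Unmatched nodes are active independently with probability $p$. As with Maxwell's demon, an edge opens slightly more often when the latest noise pushes in the desired direction.

\begin{prop}[Flow generated by a coupling]\label{prop:flow}
For every admissible flow, rule \eqref{eq:rule} defines a $\delta$-dependent RIDL coupling. With $\bar P=I_N-\epsilon p^2\bar L$, it satisfies
\begin{equation}\label{eq:linear}
x(t+1)=\bar Px(t)+n(t)-\beta Bu(t)+\zeta(t).
\end{equation}
Here $\beta\in[c\delta,1]$ is a constant that does not depend on $u$, and $\zeta$ is a martingale difference sequence with $\mathds 1^T\zeta=0$ and $\av{\zeta^T\bar L^+\zeta}\le C$.
\end{prop}

\begin{proof}
Causality is clear, and the draw at $t=0$ is unbiased. For $t\ge1$, let $\mathcal G_t$ be generated by the noise up to time $t-2$ and all random draws up to time $t-1$. Then $u(t)$ and $x(t)-n(t-1)$ are $\mathcal G_t$-measurable, and $n(t-1)$ is independent of $\mathcal G_t$.

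Given $\mathcal G_t$ and the chosen matching, the signs $s_e(t)$ on its edges are independent with mean zero, since they involve disjoint pairs of i.i.d.\ variables. Averaging over them removes the second term of \eqref{eq:rule} from every factor. Hence $\gamma(t)$ has the product Bernoulli law given $\mathcal G_t$, and we have a RIDL coupling.

Both marginals of \eqref{eq:rule} equal $\pi$. An edge outside the chosen matching is therefore active with conditional probability $p^2$, and
$$
\E[\omega_e(t)\mid\mathcal G_t,n(t-1)]=p^2+\frac{\eta}{2d}\,u_e(t)s_e(t).
$$
This implies \eqref{eq:delta}. Now put
$$
q(t)=(P(t)-\bar P)x(t)=-\epsilon\sum_e(\omega_e(t)-p^2)B_eB_e^Tx(t).
$$
Let $\kappa=\E|n_1(0)-n_2(0)|$, which lies in $[c,\sqrt2]$ by H\"older's inequality. Since $\E[s_e(t)B_e^Tx(t)\mid\mathcal G_t]=\kappa$, we obtain
$$
\E[q(t)\mid\mathcal G_t]=-\beta Bu(t),\qquad\beta=\frac{\epsilon\eta\kappa}{2d}.
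$$
The vector $\zeta(t)=q(t)+\beta Bu(t)$ is $\mathcal G_{t+1}$-measurable, has conditional mean zero and satisfies \eqref{eq:linear}. Finally, $B^T\bar L^+B$ is an orthogonal projection, so
$$
\E[\zeta^T\bar L^+\zeta]\le\E[q^T\bar L^+q]\le\epsilon^2\E[x^T\bar Lx].
$$
We conclude by \eqref{eq:energy2}.
\end{proof}

A constant flow already attains the upper bound of Theorem~\ref{thm:bounds} on many graphs. By a \emph{grid} we mean the Cartesian product of $D\ge1$ paths with $\nu\ge2$ nodes each.

\begin{theorem}[Largest index]\label{thm:max}
If $\bar G$ is vertex-transitive or a grid, then for every $\delta\in[0,1/2]$ some local $\delta$-dependent RIDL coupling has
$$
\Jn\ge c\,\sigma^2(\Ra+\delta^2/\lambda_2).
$$
\end{theorem}

\begin{proof}
We first find an eigenvector $v$ for $\lambda_2$ with
\begin{equation}\label{eq:spread}
\|B^Tv\|_1\ge\sqrt{N\lambda_2}\,\|v\|/\pi.
\end{equation}
On a grid, take $v_i=\cos(\pi(i_1-\frac12)/\nu)$, where $i_1\in\{1,\dots,\nu\}$ is the first coordinate. Then $\|B^Tv\|_1\ge N/\nu$, $\|v\|\le\sqrt N$ and $\sqrt{\lambda_2}\le\pi/\nu$.

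On a vertex-transitive graph, let $v$ be a standard Gaussian vector in the eigenspace. The variances of the $B_e^Tv$ sum to $S=\lambda_2\E\|v\|^2$. They are constant on edge orbits, each of which has at least $N/2$ edges, so they are at most $2S/N$. Hence
$$
\E\|B^Tv\|_1\ge\sqrt{\frac2\pi}\,\frac{S}{\sqrt{2S/N}}\ge\sqrt{\frac{N\lambda_2}{\pi}}\,\E\|v\|,
$$
and some realization satisfies \eqref{eq:spread}.

For $t\ge1$, use the constant flow $u_e=\sgn(B_e^Tv)$. By \eqref{eq:linear}, $\E[x(t)]\to-\beta\bar L^+Bu/(\epsilon p^2)$. Moreover,
$$
\|\bar L^+Bu\|\ge\frac{v^T\bar L^+Bu}{\|v\|}=\frac{\|B^Tv\|_1}{\lambda_2\|v\|}\ge\frac1\pi\sqrt{\frac N{\lambda_2}}.
$$
Thus $\Jn\ge c\delta^2/\lambda_2$. The flow $u=0$ gives $\Jn\ge c\Ra$ by \eqref{eq:zero}. Both couplings are local, and we keep the one with the larger index.
\end{proof}

\subsection{Reducing the noise index}

We now use the flow to oppose the accumulated noise along selected directions. Each direction is regulated by a scalar system with a random gain.

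\begin{lemma}[Scalar regulation]\label{lem:scalar}
Let $h(0)=0$ and
$$
h(t+1)=h(t)+\xi(t)-g(t)\,\sgn(h(t)),
$$
where the $\xi(t)$ are independent and centered, with $\E[\xi(t)^6]\le C$. Let the $g(t)\in(0,1]$ be any random variables with $\E[g(t)^{-18}]\le\alpha^{-18}$ for some $\alpha>0$. Then $\E[h(t)^2]\le C\alpha^{-2}$ for all $t$.
\end{lemma}

\begin{proof}
Fix $t$, put $\xi(r)=0$ for $r<0$, and define
$$
M_s=\max_{l\le s}\Big|\sum_{r=t-l}^{t-1}\xi(r)\Big|,\qquad H_s=\sum_{r=t-s}^{t-1}g(r).
$$
If $h(t)>0$, let $t-s-1$ be the last earlier time at which $h\le0$. Then $h(t)\le1+M_{s+1}-H_s$. The case $h(t)<0$ is symmetric. Grouping the values of $s$ dyadically,
$$
h(t)^2\le2+2M_1^2+2\sum_{s=1,2,4,\dots;\ s<t}(M_{2s}-H_s)_+^2.
$$
The Doob and Marcinkiewicz--Zygmund inequalities give $\E[M_s^6]\le Cs^3$, and Jensen's inequality gives $\E[H_s^{-18}]\le(s\alpha)^{-18}$. Since $(M-H)_+^2\le\min\{M^2,M^5H^{-3}\}$, H\"older's inequality yields
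$$
\E[(M_{2s}-H_s)_+^2]\le C\min\{s,\ s^{-1/2}\alpha^{-3}\}.
$$
As $\alpha\le1$, the sum over dyadic $s$ is at most $C\alpha^{-2}$.
\end{proof}

Let $(\psi_Q)$ be an orthonormal family of vectors orthogonal to $\mathds 1$, and set
$$
\xi_Q(t)=\psi_Q^Tn(t),\qquad\Pi=\Omega-\sum_Q\psi_Q\psi_Q^T.
$$
Given integer delays $\tau_Q\ge1$ and random gains $g_Q(t)\in(0,1]$, define $h_Q(0)=0$ and
\begin{equation}\label{eq:h}
h_Q(t+1)=h_Q(t)+\xi_Q(t-\tau_Q)-g_Q(t)\,\sgn(h_Q(t)).
\end{equation}

\begin{prop}[Index of a regulated coupling]\label{prop:cost}
Suppose that $\E[g_Q(t)^{-18}]\le\alpha_Q^{-18}$ for all $Q$ and $t$, and that an admissible flow satisfies
\begin{equation}\label{eq:route}
\beta Bu(t)=\sum_Qg_Q(t)\,\sgn(h_Q(t))\,\psi_Q.
\end{equation}
Then the coupling \eqref{eq:rule} has
$$
\Jn\le C\Big(1+\frac{\tr(\Pi\bar L^+)}N+\frac1N\sum_Q\big(\alpha_Q^{-2}+\tau_Q\big)\Big).
$$
\end{prop}

\begin{proof}
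Let
$$
z(t)=\sum_Q\Big(h_Q(t)+\sum_{s=t-\tau_Q}^{t-1}\xi_Q(s)\Big)\psi_Q.
$$
Since $\|\psi_Q\|=1$, the Marcinkiewicz--Zygmund inequality gives $\E[\xi_Q(t)^6]\le C$. By Lemma~\ref{lem:scalar}, $\E\|z(t)\|^2\le C\sum_Q(\alpha_Q^{-2}+\tau_Q)$. Equations \eqref{eq:linear}, \eqref{eq:h} and \eqref{eq:route} give
$$
\Omega x(t+1)=\bar P\Omega x(t)+[z(t+1)-z(t)]+\Pi n(t)+\zeta(t).
$$
We bound the responses to the three inputs separately.

Consider an eigenvector of $\bar P$ with eigenvalue $1-\mu$, where $0<\mu\le2k$. Along it, the response to the first input is a causal filter of $z$, with frequency response $(e^{\mathrm i\varphi}-1)/(e^{\mathrm i\varphi}-1+\mu)$. Its modulus is largest at $\varphi=\pi$, where it equals $2/(2-\mu)\le1/(1-k)$. By Parseval's identity, this response contributes at most $C\av{\|z\|^2}$.

Each of the other two inputs is a martingale difference sequence $f$ orthogonal to $\mathds 1$. By orthogonality in time, its contribution is at most
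$$
\av{f^T(I_N-\bar P^2)^+f}\le C\av{f^T\bar L^+f}.
$$
This equals $C\,\tr(\Pi\bar L^+)/N$ for $f=\Pi n$, and is at most $C$ for $f=\zeta$.
\end{proof}

To estimate the trace, we use the effective resistances $R_{ij}=(\mathbf e_i-\mathbf e_j)^T\bar L^+(\mathbf e_i-\mathbf e_j)\le\mathrm{dist}(i,j)$. If $\Pi_Q$ is the projection onto the zero-sum vectors supported on a set $Q$, then
\begin{equation}\label{eq:block}
\tr(\Pi_Q\bar L^+)=\frac1{|Q|}\sum_{\{i,j\}\subseteq Q}R_{ij}.
\end{equation}

In the main result, $m$ levels of a hierarchy share each edge. Their signs are conditionally symmetric, so each level can use a fraction of order $m^{-1/2}$, rather than $m^{-1}$, of the capacity left by the coarser levels. Scaling each term of a series by the remaining room is a known way of keeping it bounded, used for instance for flows in \cite{bb}.

\begin{theorem}[Squared logarithm on every graph]\label{thm:main}
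For every connected graph with degrees at most $d$ and every $\delta\in[0,1/2]$, there is a local $\delta$-dependent RIDL coupling with
$$
\Jn\le C\sigma^2\,\frac{N\log^2(2+\delta^2N)}{1+\delta^2N}.
$$
In particular, $\Jn\le C\sigma^2\delta^{-2}\log^2N$ for $\delta>0$.
\end{theorem}

\begin{proof}
If $\delta^2N\le4$, take $u=0$ and use \eqref{eq:zero} with $\Ra\le N$. Otherwise, set
$$
\ell=\delta^{-2},\qquad m=\lceil\log_2(\delta^2N)\rceil,\qquad\theta=\frac1{2\sqrt m}.
$$

\emph{Step 1: ordering the nodes.} We use an ordering that goes back to Sekanina \cite{sek}. Traverse a rooted spanning tree depth first. List a node of even depth when it is first entered, and a node of odd depth when it is finally left. Label the nodes $1,\dots,N$ in this order. Every subtree is an interval $(a,b]$, and each end of the interval is the root of the subtree or one of its children. Consecutive nodes are therefore at distance at most $3$.

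For $F:\{0,\dots,N\}\to[-1,1]$ with $F(0)=F(N)=0$, let $\nabla F$ be the vector with entries $F(l)-F(l-1)$. Orient each tree edge $e$ so that $B_e$ equals $+1$ at the child. If the child's subtree is $(a,b]$, put
\begin{equation}\label{eq:tree}
u_e=\tfrac12\big(F(b)-F(a)\big),
\end{equation}
and put $u_e=0$ off the tree. Then $|u_e|\le1$ and $Bu=\frac12\nabla F$.

\emph{Step 2: the flow.} Starting from $(0,N]$, we split every interval $Q=(a,b]$ with $|Q|>\ell$ into the halves $(a,a+w]$ and $(b-w,b]$, where $w=\lfloor|Q|/2\rfloor$. If $|Q|$ is odd, its middle node is left out. The intervals that are split are called \emph{cells}. They form at most $m$ levels, so $\sum_Q|Q|\le mN$. For a cell $Q$, define
$$
\Lambda_Q(l)=\frac{(\min\{l-a,\,b-l\})_+}{w},\qquad\psi_Q=\sqrt{w/2}\;\nabla\Lambda_Q.
$$
The vector $\psi_Q$ equals $\pm1/\sqrt{2w}$ on the two halves and vanishes elsewhere. These vectors are orthonormal.

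We define the gains recursively, starting from the largest cell and omitting $t$ from the notation. With $\tau_Q=4|Q|$ and $h_Q$ given by \eqref{eq:h}, set
\begin{align*}
F_Q&=\sum_{Q'\supsetneq Q}\theta\,r_{Q'}\,\sgn(h_{Q'})\,\Lambda_{Q'},\\
r_Q&=1-\max\{|F_Q(a+w)|,\,|F_Q(b-w)|\},\\
g_Q&=\beta\theta\,r_Q/\sqrt{2w}.
\end{align*}
Let $F=\sum_Q\theta r_Q\,\sgn(h_Q)\Lambda_Q$ and define $u$ by \eqref{eq:tree}. Then \eqref{eq:route} holds, and $u(t)$ depends only on the noise up to time $t-2$.

\emph{Step 3: the remaining capacity.} Let
$$
\rho=\tfrac12\big[(1+\theta)^{-18}+(1-\theta)^{-18}\big]\le e^{C\theta^2}.
$$
We claim that if $Q=(a,b]$ is strictly contained in $j$ cells, then at all times and for $a\le l\le b$,
\begin{equation}\label{eq:room}
|F_Q(l)|<1,\qquad\E\big[(1\pm F_Q(l))^{-18}\big]\le\rho^{\,j}.
\end{equation}
This is clear for $j=0$. For the induction, it suffices to prove the same bounds, with $j+1$ in place of $j$, for
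$$
F_Q^*=F_Q+\theta r_Q\,\sgn(h_Q)\Lambda_Q.
$$
The function $F_Q$ is affine on $[a,b]$, so $F_Q^*$ is affine between consecutive points among $a$, $a+w$, $b-w$, $b$. By convexity we only need to check these four points. At $a$ and $b$ we have $F_Q^*=F_Q$. At the other two,
\begin{equation}\label{eq:factor}
1\pm F_Q^*(l)=(1\pm F_Q(l))\big(1\pm\theta'\sgn(h_Q)\big),
\end{equation}
where $\theta'=\theta r_Q/(1\pm F_Q(l))\in(0,\theta]$. In particular $|F_Q^*(l)|<1$.

Now exchange the noise sequences of the two halves of $Q$. This preserves the law of the noise. It leaves $\xi_{Q'}$ unchanged for all $Q'\supsetneq Q$, and hence also the processes $F_Q$, $g_Q$ and $\theta'$. It changes the sign of $\xi_Q$, and hence of $h_Q$. Thus $\sgn(h_Q)$ is symmetric given $F_Q$. The power $-18$ of the last factor in \eqref{eq:factor} therefore has conditional mean at most $\rho$. This proves the claim.

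For $0<l<N$, we have $F(l)=F_Q^*(l)$, where $Q$ is the smallest cell with $\Lambda_Q(l)\ne0$. Hence $|F|<1$ and $u$ is admissible. Also $g_Q\in(0,1]$, and \eqref{eq:room} gives $\E[r_Q^{-18}]\le4\rho^m\le C$. Proposition~\ref{prop:cost} thus applies with $\alpha_Q=c\,\delta/\sqrt{m|Q|}$.

\emph{Step 4: the index.} We have
$$
\frac1N\sum_Q\big(\alpha_Q^{-2}+\tau_Q\big)\le\frac{Cm^2}{\delta^2}.
$$
The projection $\Pi$ is a sum of terms of two kinds. Each unsplit interval $Q$ gives $\Pi_Q$, which contributes at most $3\ell|Q|$ to $\tr(\Pi\bar L^+)$ by \eqref{eq:block}. Each odd cell $Q$, with middle node $i$, gives the projection onto the average of the vectors $\mathbf e_i-\mathbf e_j$, $j\in Q\setminus\{i\}$. This average has norm at least one, so by convexity the term contributes at most $\max_{j\in Q}R_{ij}\le3|Q|$. Hence $\tr(\Pi\bar L^+)\le3N(\ell+m)$, and $\Jn\le Cm^2/\delta^2$, which is the stated bound.

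\emph{Step 5: locality.} In \eqref{eq:tree}, $u_e(t)$ depends only on the variables $\xi_Q(s)$ with $s\le t-1-\tau_Q$, for cells $Q$ that contain node $a+1$ or node $b$. These two nodes are within distance $2$ of both endpoints of $e$. Each $\xi_Q(s)$ is a combination of noise differences between consecutive nodes of $Q$. It is therefore a combination of differences across edges within distance $3|Q|\le\tau_Q$ of both endpoints of $e$, as required.
\end{proof}

\section{Examples: paths and grids}

On grids, the two bounds of Theorem~\ref{thm:bounds} give the orders of the extreme values of the index.

\begin{theorem}[Range of the index on grids]\label{thm:grid}
Let $\bar G$ be a grid of dimension $D$ with $N=\nu^D$ nodes. Uniformly in $\nu\ge2$ and $\delta\in[0,1/2]$, the infimum and the supremum of $\Jn/\sigma^2$ over $\delta$-dependent schemes have the orders of $R_\delta$ and $\Ra+\delta^2/\lambda_2$, namely
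$$
\renewcommand{\arraystretch}{2}
\begin{array}{c|c|c}
 &\text{infimum}&\text{supremum}\\\hline
D=1&\dfrac{N\log^2(2+\delta^2N)}{1+\delta^2N}&N+\delta^2N^2\\
D=2&\log\Big(2+\dfrac N{1+\delta^2N}\Big)&\log N+\delta^2N\\
D\ge3&1&1+\delta^2N^{2/D}
\end{array}
$$
All these orders are attained by local RIDL couplings.
\end{theorem}

\begin{proof}
The Laplacian eigenvalues are
$$
\sum_{j=1}^D4\sin^2\frac{\pi q_j}{2\nu}\asymp\frac{\|q\|_\infty^2}{\nu^2},\qquad q\in\{0,\dots,\nu-1\}^D.
$$
Hence $\lambda_2\asymp\nu^{-2}$, and $\Ra$ has order $N$, $\log N$ and $1$ in the three cases. The last column follows from Theorems~\ref{thm:bounds} and~\ref{thm:max}. For the infimum, Theorem~\ref{thm:bounds} leaves us to evaluate $R_\delta$ and to give a matching coupling. Put $y=\delta^2N$ and, for $r>0$, $b=\delta\nu/\sqrt r$.

\paragraph{Paths}
For $b\le CN$,
$$
\Phi(r)\asymp\frac Nr\sum_{i=1}^{N-1}\frac1{i(i+b)}\asymp\frac Nr\,\frac{\log(2+b)}{1+b}.
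$$
At $r=N\log^2(2+y)/(1+y)$, we have $1+b\asymp(1+y)/\log(2+y)$ and $\log(2+b)\asymp\log(2+y)$. Thus $\Phi(r)\asymp1$, and $R_\delta\asymp r$ by \eqref{eq:phi}. Theorem~\ref{thm:main} attains this order.

\paragraph{Two-dimensional grids}
For $b\le C\nu$,
$$
\Phi(r)\asymp\frac1r\sum_{i=1}^{\nu-1}\frac1{i+b}\asymp\frac1r\log\Big(2+\frac\nu{1+b}\Big).
$$
This is of order one at $r=\log(2+N/(1+y))$, so $R_\delta\asymp r$. If $y\le1$, the flow $u=0$ attains this order.

Otherwise, let $\ell=\delta^{-2}$. Starting from the whole grid, split every rectangle $Q$ with $|Q|>\ell$ by halving its longer side as evenly as possible. The rectangles that are split are the cells. All aspect ratios stay at most $3$, and each part has between $1/3$ and $2/3$ of the nodes of its parent.

Let $\psi_Q$ be a zero-sum unit vector supported on the cell $Q$ and constant on its two parts. Its entries are at most $\sqrt{2/|Q|}$ in modulus and sum to zero on each line parallel to the halved side. Partial sums along these lines give a vector $f_Q$, supported on the edges of $Q$, with $Bf_Q=\psi_Q$ and $\|f_Q\|_\infty\le\sqrt6$. Let $\tau_Q$ be the sum of the side lengths of $Q$, and take
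$$
g_Q=\frac\beta{26}\Big(\frac\ell{|Q|}\Big)^{1/4},\qquad u(t)=\frac1\beta\sum_Qg_Q\,\sgn(h_Q(t))f_Q.
$$
The cells that contain an edge are nested, so
$$
|u_e(t)|\le\frac{\sqrt6}{26}\sum_{j\ge0}(2/3)^{j/4}<1.
$$
The flow is admissible and satisfies \eqref{eq:route}. The coupling is local because $\tau_Q$ exceeds the diameter of $Q$.

With $\alpha_Q=g_Q$ we have $\alpha_Q^{-2}+\tau_Q\le C|Q|^{1/2}$, and
$$
\sum_Q|Q|^{1/2}=\sum_i\sum_{Q\ni i}|Q|^{-1/2}\le CN.
$$
The projection $\Pi$ is the sum of the $\Pi_Q$ over the unsplit rectangles. Deleting the edges outside such a rectangle can only increase the resistances in \eqref{eq:block}. The eigenvalues of the rectangle then give $\tr(\Pi_Q\bar L^+)\le C|Q|\log(2+\ell)$. By Proposition~\ref{prop:cost}, $\Jn\le C\log(2+\ell)\asymp r$.

\paragraph{Higher dimensions}
Since $\lambda_i\le2d$, we have $\Phi(1)\ge c$, and so $c\le R_\delta\le\Ra\le C$. The flow $u=0$ attains this order.
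\end{proof}

\begin{remark}[Optimality among all schemes]
On the path, $N^{-1}\sum_{i\ge2}\lambda_i^{-1/2}\ge(\log N)/\pi$. Theorem~\ref{thm:all} then gives, for every scheme,
$$
\Jn\ge\frac{(1-k)\sigma^2}{2\pi^2\epsilon}\log^2N.
$$
On any graph we also have $\Jn\ge\sigma^2/2$. Thus, for fixed $\delta>0$ and in every dimension, local RIDL couplings on grids reach the same order as the best centralized scheduler with arbitrary weights in $[0,1]$.
\end{remark}

\section{Conclusions}

For graphs of bounded degree, the effective resistance law of randomized consensus tolerates a dependence of order $N^{-1/2}$ between the activation and the past, and on the path it tolerates no more. With a fixed amount of dependence, the same i.i.d.\ RIDL sequence can give an index of order $\log^2N$, $N$ or $N^2$ on the path, and of order $1$, $\log N$ or $N$ on the square grid. An index $O(\log^2N)$ is achievable on every connected graph of bounded degree.

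Some questions remain. We have proved that the upper bound in \eqref{eq:bounds} is attained on grids and vertex-transitive graphs, and the lower bound on grids, but we have no formula for the extreme values on a general graph. The dependence of the constants on the degree has not been optimized. Finally, the couplings that reduce the index use memory and forward measurements, and it would be useful to know what can be achieved when these resources are limited.

\begin{thebibliography}{11}

\bibitem{xiao}
L.~Xiao, S.~Boyd, and S.-J. Kim, ``Distributed average consensus with least-mean-square deviation,'' \emph{J. Parallel Distrib. Comput.}, vol.~67, no.~1, pp. 33--46, 2007.

\bibitem{lovisari}
E.~Lovisari, F.~Garin, and S.~Zampieri, ``Resistance-based performance analysis of the consensus algorithm over geometric graphs,'' \emph{SIAM J. Control Optim.}, vol.~51, no.~5, pp. 3918--3945, 2013.

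\bibitem{bamieh}
B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~9, pp. 2235--2249, 2012.

\bibitem{tegling}
E.~Tegling, P.~Mitra, H.~Sandberg, and B.~Bamieh, ``On fundamental limitations of dynamic feedback control in regular large-scale networks,'' arXiv:1710.02880, 2017.

\bibitem{vfp}
R.~Vizuete, P.~Frasca, and E.~Panteley, ``On the influence of noise in randomized consensus algorithms,'' arXiv:2006.05753, 2020.

\bibitem{cen}
S.~H. Cen, V.~Srivastava, and N.~E. Leonard, ``Robustness and centrality in Markov-switching networks,'' arXiv:2606.25888, 2026.

\bibitem{greedy}
D.~\"Ustebay, B.~N. Oreshkin, M.~J. Coates, and M.~G. Rabbat, ``Greedy gossip with eavesdropping,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~7, 2010.

\bibitem{bf}
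N.~Bansal and O.~N. Feldheim, ``The power of two choices in graphical allocation,'' in \emph{Proc. 54th ACM Symposium on Theory of Computing}, 2022.

\bibitem{oke}
O.~Okechukwu, ``Sharper bounds for graphical two-choice allocation,'' arXiv:2611.01369, 2026.

\bibitem{bb}
J.~Bourgain and H.~Brezis, ``On the equation $\mathrm{div}\,Y=f$ and application to control of phases,'' \emph{J. Amer. Math. Soc.}, vol.~16, no.~2, pp. 393--426, 2003.

\bibitem{sek}
M.~Sekanina, ``On an ordering of the set of vertices of a connected graph,'' \emph{Publ. Fac. Sci. Univ. Brno}, no.~412, 1960.

\end{thebibliography}

\end{document}
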